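\documentclass[lettersize,journal]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amsfonts,amssymb}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\boldsymbol{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{The Exact Approximation Threshold of Set-Point Tracking with Several Lossy Storage Units}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Valid inequalities discourage convex storage models from charging and discharging at once. We determine how much they can guarantee, for any number of units and periods and any nonnegative, smooth, strongly convex cost of the net powers. Let $\eta$ be the round-trip efficiency, $\rho=(1-\eta)^2/(4\eta)$, and let $\Gamma$ and $\gamma$ bound the condition number of the cost overall and within one unit. The single-period cylinder cut of Morales yields a feasible schedule within a factor $1+\Gamma\rho$ of the optimum. The multi-period hulls of the individual units lower this factor to $(1+\Gamma\rho)/(1+\Gamma\rho/\gamma)$, which can be approached in polynomial time. Achieving any smaller factor is NP-hard, so tractable inequalities that couple several units cannot improve the worst case unless P${}={}$NP. If linear constraints link the states of charge, the threshold is $1+\Gamma\rho$ and the cylinder is already optimal. The main step shows that, on every horizon, all optimal tracking schedules of a unit lie in a ball whose radius is $(1-\eta)/(1+\eta)$ times the norm of the tracking error.
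\end{abstract}

\section{Introduction}\label{sec:intro}
A relaxed storage model can dispose of energy by charging and discharging in the same period, which no real unit can do~\cite{arroyo}. There are conditions under which the relaxation is nevertheless exact~\cite{li,taha,prat,liu}, and convex restrictions whose schedules are always realizable~\cite{nazir,elsaadany}. Other work tightens the relaxation of one unit, over one period~\cite{pozo,elgersma} or several~\cite{moralespoly}; with a linear objective, one unit can be scheduled in polynomial time~\cite{bakhshi}. For set-point tracking, Morales~\cite{morales} convexifies the objective of one unit in one period and obtains a parabolic cylinder. That cut gives an optimal schedule in 98.8\% of the instances tested, but it comes with no worst-case bound, and~\cite{morales} leaves several units and multi-period hulls open. For many coupled agents in general, the Shapley--Folkman lemma~\cite{aubin,dubois} and randomization~\cite{bonnans} bound the gap of a relaxation, without using the fact that a storage unit is nonconvex only through its losses.

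This paper determines what the cylinder guarantees, what multi-period hulls add, and what any efficient method can add to them. The cylinder is within a factor $1+\Gamma\rho$ of the optimum (Section~\ref{sec:cylinder}). The multi-period hulls of the units are within
\begin{equation}\label{eq:R}
R(\gamma,\Gamma):=\frac{1+\Gamma\rho}{1+\Gamma\rho/\gamma},
\end{equation}
and a schedule that nearly meets this bound can be computed in polynomial time (Section~\ref{sec:hull}). Doing better is NP-hard (Section~\ref{sec:hard}). To our knowledge, this is the first exact multiplicative approximation threshold for storage scheduling under complementarity.

\section{Set-Point Tracking with Several Units}\label{sec:problem}
There are $n$ units and $T$ periods of unit length. Let $p=p^c-p^d$ be the charging power minus the discharging power; the sign is opposite to that in~\cite{morales}. Consider a unit with efficiencies $\eta_c,\eta_d\in(0,1]$. Under complementarity, $p^cp^d=0$, the change $x$ in its state of charge and its net power determine each other~\cite{taha}:
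\begin{align*}
x&=\psi(p):=\min\{\eta_cp,\ p/\eta_d\},\\
p&=\varphi(x):=\max\{x/\eta_c,\ \eta_dx\}.
\end{align*}
We apply these increasing bijections componentwise. The feasible net powers of unit $i$ form the set $\mathcal P_i:=\varphi(\mathcal X_i)$, where
\begin{multline}\label{eq:X}
\mathcal X_i:=\Big\{x\in\mathbb R^T:\ -\overline P^d/\eta_d\le x_t\le\eta_c\overline P^c,\\
\underline S\le s_0+\textstyle\sum_{\tau\le t}x_\tau\le\overline S\ \ \forall t\Big\}.
\end{multline}
The power limits $\overline P^d,\overline P^c\ge0$, the range $[\underline S,\overline S]$, the initial state $s_0\in[\underline S,\overline S]$, and the efficiencies may depend on $i$. A \emph{schedule} is a point of $\mathcal P:=\prod_i\mathcal P_i$. Let $\eta\in(0,1)$ satisfy $\eta\le\eta_c\eta_d$ for every unit, and put
\[
\kappa:=\frac{1-\eta}{1+\eta},\qquad \rho:=\frac{\kappa^2}{1-\kappa^2}=\frac{(1-\eta)^2}{4\eta}.
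\]

The problem is
\begin{equation}\label{eq:problem}
F^\star:=\min_{p\in\mathcal P}F(p),
\end{equation}
where $F:\mathbb R^{nT}\to\mathbb R_{\ge0}$ is differentiable and is scaled so that, for all $p$ and $h$,
\begin{equation}\label{eq:class}
\norm h^2\le F(p+h)-F(p)-\nabla F(p)\cdot h\le\Gamma\norm h^2.
\end{equation}
For $1\le\gamma\le\Gamma$, we write $F\in\mathcal F(\gamma,\Gamma)$ if, in addition, the upper bound holds with $\gamma$ in place of $\Gamma$ whenever $h$ involves a single unit. The main example is
\begin{multline}\label{eq:example}
F(p)=\sum_{t=1}^T\Big[\norm{p_t-p_t^s}^2+\omega\dist(p_t,\mathcal C)^2\\
+\frac{\nu}{n}\big(\one\cdot p_t-P_t^s\big)^2\Big],
\end{multline}
where $p_t\in\mathbb R^n$ collects the net powers in period $t$ and $\omega,\nu\ge0$. The first term tracks individual set-points, or represents wear if $p^s=0$. The second penalizes the distance to a polytope $\mathcal C$ of powers that the rest of the system can accommodate; $\mathcal C$ is given by linear inequalities, possibly with auxiliary variables. The third tracks a set-point for the whole fleet. This cost belongs to $\mathcal F(1+\omega+\nu/n,\ 1+\omega+\nu)$. The problem of~\cite{morales} is the case $n=1$, $\omega=\nu=0$.

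We use one consequence of~\eqref{eq:class} repeatedly. For a point $m$, let $g:=\nabla F(m)/2$, $b:=m-g/\Gamma$, and $F_0:=F(m)-\norm g^2/\Gamma$. Then
\begin{equation}\label{eq:major}
F(p)\le F_0+\Gamma\norm{p-b}^2\quad\text{for all }p,
\end{equation}
with equality at $p=m$. Taking $p=b$ shows that
\begin{equation}\label{eq:grad}
F_0\ge0,\quad\text{that is,}\quad\norm g^2\le\Gamma F(m).
\end{equation}

\section{The Gap of the Cylinder}\label{sec:cylinder}
Applying the cut of~\cite{morales} to every unit and period gives
\begin{equation}\label{eq:cyl}
Z^\star:=\min\ F(p^c-p^d)+4\,p^c\cdot p^d,
\end{equation}
where $p^c,p^d\ge0$ satisfy the power limits and $\eta_cp_i^c-p_i^d/\eta_d\in\mathcal X_i$ for every $i$. The added term vanishes under complementarity, so $Z^\star\le F^\star$. The objective is convex, since it is the sum of $\norm{p^c+p^d}^2$ and the convex function $F(p)-\norm p^2$. Splitting off a diagonal term in this way is standard in perspective reformulations~\cite{frangioni}.

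\begin{theorem}\label{thm:cyl}
Let $(p^c,p^d)$ be feasible for~\eqref{eq:cyl}, with objective value $Z$, and let $v\in\mathcal P$ be the schedule with the same states of charge. Then $F(v)\le(1+\Gamma\rho)Z$. In particular, $F^\star\le(1+\Gamma\rho)Z^\star$.
\end{theorem}

\begin{proof}
Let $m:=p^c-p^d$ and $\Pi:=4\,p^c\cdot p^d$. In each coordinate $j$, the schedule $v$ cancels the energy $a_j:=\min\{\eta_cp_j^c,\ p_j^d/\eta_d\}$ in both directions, so $m_j-v_j=a_j(1/\eta_c-\eta_d)$. As $a_j^2\le\eta_cp_j^cp_j^d/\eta_d$,
\[
(m_j-v_j)^2\le\frac{(1-\eta_c\eta_d)^2}{\eta_c\eta_d}\,p_j^cp_j^d\le4\rho\,p_j^cp_j^d.
\]
Hence $\norm{v-m}^2\le\rho\Pi$. By~\eqref{eq:class}, \eqref{eq:grad}, and the Cauchy--Schwarz inequality,
\[
F(v)\le\big(\sqrt{F(m)}+\sqrt{\Gamma\rho\Pi}\big)^2\le(1+\Gamma\rho)\big(F(m)+\Pi\big).\qedhere
\]
\end{proof}

For the problem of~\cite{morales}, the factor is the Kantorovich constant $(1+\eta)^2/(4\eta)$. Without the cut there is no finite factor: a full unit can absorb a small set-point with zero error in the relaxation, but not in reality. Because $v$ keeps the states of charge, Theorem~\ref{thm:cyl} also holds when convex constraints on the states of charge of all the units are added to~\eqref{eq:problem} and~\eqref{eq:cyl}.

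\section{The Gap of the Multi-Period Hull}\label{sec:hull}
The multi-period epigraph of unit $i$ is $\mathcal E_i:=\{(z,p):p\in\mathcal P_i,\ z\ge\norm p^2\}$; a set-point would only change it by an affine map. The strongest relaxation that treats these sets one at a time is
\[
H^\star:=\min\Big\{F(p)-\norm p^2+\sum_iz_i:(z_i,p_i)\in\conv(\mathcal E_i)\ \forall i\Big\}.
\]
Call a finitely supported random element $v$ of $\mathcal P$ a \emph{random schedule}, and let $\Var v:=\E\norm{v-\E v}^2$. Reading convex combinations as expectations gives
\begin{equation}\label{eq:hull}
H^\star=\min_v\ F(\E v)+\Var v.
\end{equation}
The choice $p^c=\E v^+$, $p^d=\E v^-$ is feasible for~\eqref{eq:cyl}, and $4p_j^cp_j^d=(\E|v_j|)^2-(\E v_j)^2\le\Var v_j$. Therefore $Z^\star\le H^\star\le F^\star$.

\begin{theorem}\label{thm:hull}
If $F\in\mathcal F(\gamma,\Gamma)$, then $F^\star\le R(\gamma,\Gamma)\,H^\star$, for every number of units and periods.
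\end{theorem}

Sampling the units independently from a solution of~\eqref{eq:hull}, as in~\cite{bonnans}, gives the factor $\gamma$. Removing all randomness by keeping the mean states of charge gives $1+\Gamma\rho$. The proof improves on both by removing only part of the variance before sampling. To bound the cost of doing so, we first study the optimal schedules of the basic tracking problem.

\subsection{Optimal Schedules Are Close to Each Other}
As $\mathcal P$ is not convex, a set-point $b$ can have many nearest points in $\mathcal P$. The losses limit how far they spread.

\begin{theorem}\label{thm:spread}
Let $b\in\mathbb R^{nT}$, and let $v$ be a random schedule whose values are all nearest points of $\mathcal P$ to $b$. Then
\[
\Var v\le\kappa^2\dist(b,\mathcal P)^2.
\]
\end{theorem}

The center of the smallest ball around a compact set is a convex combination of points of the set on the boundary of the ball. Theorem~\ref{thm:spread} thus places all optimal schedules in a ball of radius $\kappa\dist(b,\mathcal P)$.

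The proof uses the fact that the polytope $\mathcal X$ in~\eqref{eq:X} is a generalized polymatroid~\cite{mukhi,moralespoly}. For a set $A$ of periods, write $x(A):=\sum_{t\in A}x_t$ and $f(A):=\max_{x\in\mathcal X}x(A)$. We need three standard properties~\cite[Ch.~14]{frank}.
\begin{enumerate}
\item[(G1)] The function $f$ is submodular, and $\mathcal X^\downarrow:=\mathcal X-\mathbb R^T_{\ge0}$ equals $\{x:x(A)\le f(A)\ \forall A\}$.
\item[(G2)] If $l\in\mathcal X-\mathbb R^T_{\ge0}$, $u\in\mathcal X+\mathbb R^T_{\ge0}$, and $l\le u$, then some $x\in\mathcal X$ satisfies $l\le x\le u$.
\item[(G3)] For $\lambda\ge0$, the maximum of $\lambda\cdot x$ over $\mathcal X^\downarrow$ is $\int_0^\infty f(\{t:\lambda_t>\theta\})\,d\theta$.
\end{enumerate}
We call $A$ \emph{tight} for $x$ if $x(A)=f(A)$.

\begin{proof}[Proof of Theorem~\ref{thm:spread}]
Both sides are sums over the units, so let $n=1$.

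\emph{Step 1: Only the shortfall can vary.} Let $\mathcal D:=\mathcal P-\mathbb R^T_{\ge0}=\varphi(\mathcal X^\downarrow)$ and $\mathcal U:=\mathcal P+\mathbb R^T_{\ge0}$. Both sets are closed, and $\mathcal U$ is convex because $\varphi$ and $\mathcal X$ are convex. Let $l$ be a nearest point of $\mathcal D$ to $b$, and let $u$ be the unique nearest point of $\mathcal U$. Then $l\le b\le u$. By (G2), applied to $\psi(l)$ and $\psi(u)$, some schedule lies between $l$ and $u$, so
\[
\dist(b,\mathcal P)^2\le\dist(b,\mathcal D)^2+\dist(b,\mathcal U)^2.
\]
On the other hand, every $v\in\mathcal P$ satisfies
\[
\norm{v-b}^2=\norm{b-\min\{v,b\}}^2+\norm{\max\{v,b\}-b}^2,
\]
with $\min\{v,b\}\in\mathcal D$ and $\max\{v,b\}\in\mathcal U$. If $v$ is nearest to $b$, it follows that $\min\{v,b\}$ is a nearest point of $\mathcal D$ and that $\max\{v,b\}=u$. Hence $v=u-e$, where $e:=b-\min\{v,b\}\ge0$ is the shortfall. As $\norm e\le\dist(b,\mathcal P)$, it suffices to prove
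\begin{equation}\label{eq:goal}
\Var e\le\kappa^2\,\E\norm e^2.
\end{equation}

\emph{Step 2: Tight sets.} For each value of $e$, let $x:=\psi(b-e)\in\mathcal X^\downarrow$. Choose $\zeta_t\in\{\eta_d,1/\eta_c\}$ with $\varphi(x_t)=\zeta_tx_t$, and put $\lambda_t:=\zeta_te_t$. For all $y\in\mathcal X^\downarrow$, we have $\varphi(y_t)\ge\zeta_ty_t$, so
\[
\sum_t\big((b_t-\zeta_ty_t)^+\big)^2\ge\norm{(b-\varphi(y))^+}^2\ge\dist(b,\mathcal D)^2,
\]
with equality at $y=x$. The left side is differentiable, with gradient $-2\lambda$ at $x$. Thus $x$ maximizes $\lambda\cdot y$ over the convex set $\mathcal X^\downarrow$. Let $A_\theta:=\{t:\lambda_t>\theta\}$. Since $\lambda\cdot x=\int_0^\infty x(A_\theta)\,d\theta$, and each set $A_\theta$ occurs on an interval of positive length, (G1) and (G3) show that $A_\theta$ is tight for $x$ for every $\theta\ge0$.

\emph{Step 3: An exchange.} Let $e'$ be another value of the shortfall, with associated $x'$, $\lambda'$, and $A'_\theta$. Let $A$ be tight for $x$ and $A'$ tight for $x'$. Define $y$ to agree with $x'$ on $A\setminus A'$ and with $x$ elsewhere. For any set $B$, put $B_2:=B\cap A$ and $B_1:=B_2\cap A'$. Tightness and submodularity give
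\begin{align*}
x(B_1)&\le f(B_1),\\
x'(B_2\setminus A')&\le f(B_2\cup A')-f(A')\le f(B_2)-f(B_1),\\
x(B\setminus A)&\le f(B\cup A)-f(A)\le f(B)-f(B_2).
\end{align*}
The sum of these is $y(B)\le f(B)$, so $\varphi(y)\in\mathcal D$. This point is no closer to $b$ than $\varphi(x)$. With $A=A_\theta$ and $A'=A'_\theta$, we obtain
\begin{equation}\label{eq:exchange}
\sum_{t:\ \lambda'_t\le\theta<\lambda_t}\big(e_t^2-e_t'^2\big)\le0\qquad\text{for all }\theta\ge0.
\end{equation}
At $\theta=0$, this rules out $e'_t=0<e_t$. By symmetry, all values of the shortfall have the same support $I$. Integrate~\eqref{eq:exchange} against $d\theta/\theta$, and add the same inequality with $e$ and $e'$ interchanged:
\[
\sum_{t\in I}\big(\ln\lambda_t-\ln\lambda'_t\big)\big(e_t^2-e_t'^2\big)\le0.
\]
Averaging over two independent copies of the shortfall gives
\begin{equation}\label{eq:cov}
\sum_{t\in I}\Cov\big(\ln\lambda_t,\ e_t^2\big)\le0.
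\end{equation}

\emph{Step 4: A scalar inequality.} We claim that, for $t\in I$,
\begin{equation}\label{eq:scalar}
\Var e_t-\kappa^2\,\E e_t^2\le(1-\kappa^2)\Cov\big(\ln\lambda_t,\ e_t^2\big).
\end{equation}
For constant $\lambda_t$, this is a form of the Kantorovich inequality. In general, both sides are homogeneous of degree two in $e_t$, so assume $\E e_t^2=1$. Let $\beta:=\frac12\ln(1/\eta)$, so that $\cosh^2\beta=1/(1-\kappa^2)$, and let $\alpha:=|\ln e_t|$. Then $|e_t^2-1|=2e_t\sinh\alpha$ and $e_t^2+1=2e_t\cosh\alpha$. The random variable $\ln\zeta_t$ stays within $\beta$ of a constant, so
\begin{align*}
\Cov\big(\ln\lambda_t,\ e_t^2\big)&\ge\E\big[(\alpha-\beta)\,|e_t^2-1|\big]\\
&=\E\big[2e_t(\alpha-\beta)\sinh\alpha\big]\\
&\ge\E\big[2e_t(\cosh\alpha-\cosh\beta)\big]\\
&=2-2\cosh\beta\ \E e_t\\
&\ge1-\cosh^2\!\beta\,(\E e_t)^2,
\end{align*}
where the second inequality is the convexity of $\cosh$. Multiplying by $1-\kappa^2$ gives~\eqref{eq:scalar}. Summing over $I$ and using~\eqref{eq:cov} gives~\eqref{eq:goal}.
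\end{proof}

Physically, $\lambda_t$ is proportional to the marginal value of free capacity in period $t$. Two optimal schedules may disagree on it. Inequality~\eqref{eq:cov} says that, on balance, the one that values capacity more cannot also have the larger shortfall.

\subsection{Rounding: Trading Variance for Bias}
For a set-point $b$ and $c>0$, define
\begin{equation}\label{eq:J}
J(c):=\min_v\ \norm{\E v-b}^2+c\Var v,
\end{equation}
where $v$ ranges over random schedules. The minimum is attained, as is that in~\eqref{eq:hull}, because $(\E v,\E\norm v^2)$ ranges over the convex hull of a compact set.

\begin{proposition}\label{prop:mono}
The function $(1+\rho/c)\,J(c)$ is nonincreasing on $(0,\infty)$.
\end{proposition}

\begin{proof}
Let $v$ attain $J(c)$, with mean $m$ and variance $V$. Replace $v$ by a fixed $w\in\mathcal P$ with probability $\theta$. The mean and variance become
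\begin{equation}\label{eq:mix}
m+\theta(w-m),\qquad(1-\theta)V+\theta(1-\theta)\norm{w-m}^2.
\end{equation}
With $b':=m+(b-m)/c$, the derivative of the objective of~\eqref{eq:J} at $\theta=0$ is
\begin{multline*}
2(m-b)\cdot(w-m)+c\big(\norm{w-m}^2-V\big)\\
=c\big(\norm{w-b'}^2-\E\norm{v-b'}^2\big).
\end{multline*}
It is nonnegative for every $w$, so all values of $v$ are nearest points of $\mathcal P$ to $b'$. Theorem~\ref{thm:spread} gives $V\le\kappa^2(\norm{b'-m}^2+V)$, that is, $V\le\rho\norm{b-m}^2/c^2$.

As a minimum of affine functions, $J$ is concave, hence locally Lipschitz, and $J'(c)=V$ wherever $J$ is differentiable. At such points, the derivative of $(1+\rho/c)J(c)$ is
\[
\Big(1+\frac\rho c\Big)V-\frac{\rho}{c^2}\big(\norm{b-m}^2+cV\big)=V-\frac{\rho\norm{b-m}^2}{c^2},
\]
which is at most zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hull}]
Let $v$ be any random schedule, with mean $m$ and value $H:=F(m)+\Var v$. Take $b$ and $F_0$ from~\eqref{eq:major}. Equality at $m$ gives
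\[
H=F_0+\Gamma\norm{m-b}^2+\Var v\ge F_0+\Gamma J(1/\Gamma).
\]
Let $v'$ attain $J(\gamma/\Gamma)$, and write $R=R(\gamma,\Gamma)\ge1$. By Proposition~\ref{prop:mono}, $J(\gamma/\Gamma)\le R\,J(1/\Gamma)$. Then~\eqref{eq:major} and $F_0\ge0$ yield
\begin{equation}\label{eq:round}
F(\E v')+\gamma\Var v'\le F_0+\Gamma J(\gamma/\Gamma)\le R\,H.
\end{equation}
Start from the vector $\E v'$. For $i=1,\dots,n$, replace its block $\E v'_i$ by the value of $v'_i$ that makes $F$ smallest. A random value of $v'_i$ would raise $F$ by at most $\gamma\Var v'_i$ on average, so the best value raises it by no more. The final vector lies in $\mathcal P$ and, by~\eqref{eq:round}, costs at most $R\,H$. Now take $v$ optimal in~\eqref{eq:hull}.
\end{proof}

\subsection{A Polynomial-Time Algorithm}
No explicit description of $\conv(\mathcal E_i)$ is needed. We apply the Frank--Wolfe method to distributions, as Bonnans \emph{et al.}~\cite{bonnans} do, with an analysis of the relative error. Assume that the data are rational and that $F$, $\nabla F$, and a solution of~\eqref{eq:cyl} can be computed in polynomial time. For~\eqref{eq:example}, these tasks are convex quadratic programs, so the assumption holds~\cite{kozlov}.

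\begin{proposition}\label{prop:alg}
For fixed $\eta$, rational $\gamma$ and $\Gamma$, and rational $\varepsilon\in(0,1]$, a schedule of cost at most $(1+\varepsilon)^2R(\gamma,\Gamma)H^\star$ can be computed in deterministic polynomial time.
\end{proposition}

\begin{proof}
\emph{One unit.} Given $b$ and $\theta\in(0,1]$, we first find $w\in\mathcal P_i$ with $\norm{w-b}^2\le(1+\theta)d^2$, where $d:=\dist(b,\mathcal P_i)$. Theorem~\ref{thm:cyl} gives a schedule $\hat v$ at distance $\hat d\le\sqrt{1+\rho}\,d$ from $b$, and we may assume $\hat d>0$. Both $\psi$ and $\varphi$ are $(1/\eta)$-Lipschitz. An optimal schedule is within $2\hat d$ of $\hat v$, so its states of charge are within $2\sqrt T\hat d/\eta$ of those of $\hat v$.

Consider the grid $(s_0+\tau\mathbb Z)\cap[\underline S,\overline S]$. Follow the optimal schedule, rounding each increment toward zero to a multiple of $\tau$ and stopping at the ends of the grid. Both operations shorten the increment, so the power limits hold. The error in the state grows by at most $2\tau$ per period. The resulting schedule is therefore within $4T^{3/2}\tau/\eta$ of the optimal one. This is at most $\theta d/3$ if $\tau$ is the largest power of two not exceeding $\theta\eta\hat d/(12T^{3/2}\sqrt{1+\rho})$, and $(1+\theta/3)^2\le1+\theta$. Only the $O(T^2/\theta)$ grid points within $2\sqrt T\hat d/\eta+2T\tau$ of the state of $\hat v$ matter in each period. A shortest path through them gives $w$.

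\emph{The relaxation.} Start from the schedule of Theorem~\ref{thm:cyl}, whose value in~\eqref{eq:hull} is at most $(1+\Gamma\rho)H^\star$. Let the current random schedule have mean $m$, variance $V$, and value $H$, and let $g:=\nabla F(m)/2$. Unit by unit, find $w\in\mathcal P$ as above for the set-point $m-g$, and mix it in with probability $\theta:=\varepsilon/(24\Gamma^2)$.

To analyze this round, let $Q(p):=F(m)-\norm g^2+\norm{p-m+g}^2$. By~\eqref{eq:class}, $Q\le F$. If $v^\star$ solves~\eqref{eq:hull}, then
\[
\min_{\mathcal P}Q\le\E Q(v^\star)=Q(\E v^\star)+\Var v^\star\le H^\star.
\]
By~\eqref{eq:grad}, $\dist(m-g,\mathcal P)^2\le\norm g^2+V\le\Gamma H$. Hence $Q(w)\le H^\star+\theta\Gamma H$ and $\norm{w-m}^2\le(1+\sqrt2)^2\Gamma H\le6\Gamma H$. By~\eqref{eq:class} and~\eqref{eq:mix}, the new value is at most
\begin{multline*}
(1-\theta)H+\theta Q(w)+(\Gamma-1)\theta^2\norm{w-m}^2\\
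\le\big(1-\theta(1-\varepsilon/4)\big)H+\theta H^\star.
\end{multline*}
The fixed point of this recursion is at most $(1+\varepsilon/3)H^\star$. So $H\le(1+\varepsilon)H^\star$ after $O\big(\Gamma^2\varepsilon^{-1}\ln(2(1+\Gamma\rho)/\varepsilon)\big)$ rounds. This number is a constant, so all encoding lengths remain polynomial.

\emph{Rounding.} Up to the factor $\Gamma/\gamma$, problem~\eqref{eq:J} with $c=\gamma/\Gamma$ is~\eqref{eq:hull} for the cost $(\Gamma/\gamma)\norm{p-b}^2$, which satisfies~\eqref{eq:class}. The same method solves it within $1+\varepsilon$, with a support of constant size. Using this solution as $v'$ in the proof of Theorem~\ref{thm:hull} loses one more factor $1+\varepsilon$.
\end{proof}

Each round solves the single-unit problem of~\cite{morales} once per unit, and the units can work in parallel. The number of rounds depends on neither $n$ nor $T$.

\section{No Efficient Method Does Better}\label{sec:hard}
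Inequalities that couple several units can tighten~\eqref{eq:hull} on particular instances. The next theorem shows that, unless P${}={}$NP, they cannot improve the worst case while the relaxation remains solvable in polynomial time.

\begin{theorem}\label{thm:hard}
Fix rational efficiencies with $\eta=\eta_c\eta_d<1$, and let $\varepsilon>0$. The following hold for costs of the form~\eqref{eq:example}, with identical units, constant set-points, and a fixed horizon.
\begin{enumerate}
\item[(a)] For $1<\gamma\le\Gamma$, it is NP-hard to approximate $F^\star$ within a factor $R(\gamma,\Gamma)-\varepsilon$ for $F\in\mathcal F(\gamma,\Gamma)$.
\item[(b)] Suppose that the vector of states of charge must also lie in a given polytope, described as $\mathcal C$ is, that contains the initial state. For $\Gamma\ge1$, it is NP-hard to approximate the optimal value within a factor $1+\Gamma\rho-\varepsilon$ under~\eqref{eq:class}, even if $\omega=0$ and $T=1$.
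\end{enumerate}
\end{theorem}

We reduce from Label Cover. An instance is a bipartite graph whose left vertices all have the same degree, a label set $L$, and a map $\sigma_{ur}:L\to L$ for each edge from a left vertex $u$ to a right vertex $r$. A labeling satisfies the edge if $\sigma_{ur}(\ell_u)=\ell_r$. For every $\delta>0$ there is a fixed $L$ for which it is NP-hard to distinguish \emph{yes} instances, where some labeling satisfies all edges, from \emph{no} instances, where none satisfies more than a fraction $\delta$~\cite{arora,raz}. We encode labels by a long code~\cite{bellare} and use it to tell concentrated vectors from spread ones, as in~\cite{guruswami}.

\begin{proof}
We construct costs with a gap arbitrarily close to the stated factor for rational $\gamma=1+\omega$ and $\Gamma=\gamma+\nu$. These costs belong to $\mathcal F(\gamma+\nu/n,\Gamma)$. This suffices, because the factors are continuous, so we may start from slightly smaller parameters, and disjoint copies of the graph make $n$ as large as needed.

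\emph{The units.} Write $\eta=k'/k$ with positive integers $k'<k$, and let $K:=k+k'$. Let $\pi:\mathbb Z_K\to\{-1,1\}$ take the value $1$ exactly $k$ times. Under the uniform distribution, $\pi$ has mean $\kappa$ and variance $1-\kappa^2$, and $\psi\circ\pi$ has mean zero. Each unit has power limits $1$, range $[0,2k]$, and $s_0=k$. Every cyclic schedule $(\pi(j+t))_{t=1}^T$, $j\in\mathbb Z_K$, is then feasible. There is one unit for each pair $(u,\chi)$ of a left vertex and a map $\chi:L\to\mathbb Z_K$.

\emph{The polytope.} Let $\mathcal Y$ consist of the nonnegative vectors with entries $y_{u\ell j}$ and $y_{r\ell}$ such that, with $y_{u\ell}:=\sum_{j\in\mathbb Z_K}y_{u\ell j}$,
\[
\sum_\ell y_{u\ell}\le1,\qquad\sum_\ell y_{r\ell}=1,\qquad y_{u\ell}\le y_{r,\sigma_{ur}(\ell)}
\]
for all vertices, edges, and labels. For $h:\mathbb Z_K\to\mathbb R$ with mean zero, let $\mathcal Z_h\subset\mathbb R^n$ be the image of $\mathcal Y$ under the linear map
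\[
\xi_{u,\chi}=\sum_{\ell,j}y_{u\ell j}\,h(\chi(\ell)+j).
\]
It contains $0$. In a yes instance, a satisfying labeling shows that
\begin{equation}\label{eq:yes}
\big(h(\chi(\ell_u)+t)\big)_{u,\chi}\in\mathcal Z_h\quad\text{for every }t.
\end{equation}
In a no instance,
\begin{equation}\label{eq:no}
\norm\xi^2\le n\delta\max_jh(j)^2\quad\text{for every }\xi\in\mathcal Z_h.
\end{equation}
To see this, take $y\in\mathcal Y$. Give each $u$ a label that attains $\mu_u:=\max_\ell y_{u\ell}$, and label each $r$ at random with probabilities $y_{r\ell}$. An edge at $u$ is satisfied with probability at least $\mu_u$, so the average of $\mu_u$ is at most $\delta$. For uniformly random $\chi$, the contributions of the different labels to $\xi_{u,\chi}$ are independent and have mean zero. Thus $\E\xi_{u,\chi}^2\le\max h^2\sum_\ell y_{u\ell}^2\le\mu_u\max h^2$, which gives~\eqref{eq:no}.

\emph{The cost.} Let $a:=\kappa\big(1+1/(\Gamma\rho)\big)$. In~\eqref{eq:example}, take $p_t^s=a\one$, $P_t^s=na$, and $\mathcal C=a\one+\mathcal Z_{\pi-\kappa}$. For fixed $\delta$ and $T$, the construction has polynomial size.

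\emph{Yes instances.} Let unit $(u,\chi)$ follow $\pi(\chi(\ell_u)+t)$. In each period, the powers of the units have mean $\kappa$ and variance $1-\kappa^2$. By~\eqref{eq:yes}, $p_t+(a-\kappa)\one\in\mathcal C$. Therefore
\begin{equation}\label{eq:yescost}
\frac{F^\star}{nT}\le\Gamma(a-\kappa)^2+1-\kappa^2=\frac{\Gamma a^2}{1+\Gamma\rho}.
\end{equation}

\emph{No instances.} Let $p$ be any schedule, and let $m$ and $V$ be the mean and variance of its $nT$ entries. By~\eqref{eq:no}, $\mathcal C$ lies within $2\sqrt{n\delta}$ of $a\one$, so
\[
\dist(p_t,\mathcal C)^2\ge\norm{p_t-a\one}^2-4n(1+a)\sqrt\delta.
\]
With Jensen's inequality for the third term of~\eqref{eq:example}, this gives
\begin{equation}\label{eq:lower}
\frac{F(p)}{nT}\ge\Gamma(a-m)^2+\gamma V-4\omega(1+a)\sqrt\delta.
\end{equation}
No unit can gain more energy than $k$, and $\psi(q)=\eta_c(q-\kappa|q|)/(1-\kappa)$. The mean absolute entry of $p$ is at most $\sqrt{m^2+V}$, so
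\[
m-\kappa\sqrt{m^2+V}\le(1-\kappa)k/(\eta_cT).
\]
As a function of $m$, the left side vanishes at $\sqrt{\rho V}$ and has slope at least $1-\kappa$. Hence $m\le\sqrt{\rho V}+k/(\eta_cT)$. By the Cauchy--Schwarz inequality,
\begin{align*}
a-\frac{k}{\eta_cT}&\le(a-m)+\sqrt{\rho V}\\
&\le\Big(\frac1\Gamma+\frac\rho\gamma\Big)^{1/2}\big(\Gamma(a-m)^2+\gamma V\big)^{1/2}.
\end{align*}
For $T\ge k/(\eta_ca)$, substituting in~\eqref{eq:lower} gives
\begin{equation}\label{eq:nocost}
\frac{F^\star}{nT}\ge\frac{\Gamma\big(a-k/(\eta_cT)\big)^2}{1+\Gamma\rho/\gamma}-4\omega(1+a)\sqrt\delta.
\end{equation}
The ratio of the bounds~\eqref{eq:nocost} and~\eqref{eq:yescost} tends to $R(\gamma,\Gamma)$ as $T\to\infty$ and $\delta\to0$. This proves (a).

For (b), let $\omega=0$ and $T=1$, and require the states of charge to lie in $k\one+\mathcal Z_{\psi\circ\pi}$. By~\eqref{eq:yes}, the schedule used for~\eqref{eq:yescost} remains feasible in a yes instance. In a no instance, \eqref{eq:no} gives $\norm{\psi(p)}\le\sqrt{n\delta}/\eta$, so $|m|\le\sqrt\delta/\eta^2$. Then $F(p)/n\ge\Gamma(a-m)^2\ge\Gamma a^2-O(\sqrt\delta)$, and the ratio to~\eqref{eq:yescost} tends to $1+\Gamma\rho$.
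\end{proof}

By Proposition~\ref{prop:alg} and Theorem~\ref{thm:hard}(a), $R(\gamma,\Gamma)$ is the approximation threshold of~\eqref{eq:problem}. By Theorems~\ref{thm:cyl} and~\ref{thm:hard}(b), the threshold with coupled states of charge is $1+\Gamma\rho$, and the cylinder attains it.

\paragraph*{Are the gaps attained without complexity assumptions?} They are. Keep the units and set-points of the proof, and take $\mathcal C=a\one+[-\sqrt\delta,\sqrt\delta]^n$. Then~\eqref{eq:nocost} holds, while uniformly random cyclic schedules show that $H^\star/(nT)$ is at most the right side of~\eqref{eq:yescost}. So $F^\star/H^\star$ approaches $R$. For~\eqref{eq:cyl}, take $\omega=0$, $T=1$, and units that start full, so that $F^\star=n\Gamma a^2$. The point $p^c=\frac{1+\kappa}2\one$, $p^d=\frac{1-\kappa}2\one$ is feasible and has value $F^\star/(1+\Gamma\rho)$.

\paragraph*{Is strong convexity needed?} If only the fleet set-point is tracked, no finite factor is achievable unless P${}={}$NP. Take positive integers $a_i$ with sum $2M$. Give unit $i$ the range $[0,(\eta_c+1/\eta_d)a_i]$, the initial state $a_i/\eta_d$, and large power limits, with common efficiencies and $\eta=\eta_c\eta_d$. In the first period it can charge or discharge at most $a_i$. Meeting $P_1^s=0$ means that some units discharge a total $B\le M$ into the others, and $B=M$ is possible exactly when the $a_i$ split into two parts of equal sum. In the second period, the most the fleet can absorb is $2M+(1/\eta-1)B$. With $P_2^s=(1+1/\eta)M$, deciding whether the error can be zero is thus the NP-complete Partition problem.

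\section{Numerical Values of the Bounds}\label{sec:values}
Table~\ref{tab:bounds} evaluates Theorems~\ref{thm:cyl} and~\ref{thm:hull} for three versions of~\eqref{eq:example}. The entries come from the formulas, not from simulations.

\begin{table}[t]
\renewcommand{\arraystretch}{1.1}
\caption{Guaranteed bound on the excess cost (\%): cylinder / multi-period hull}
\label{tab:bounds}
\centering
\setlength{\tabcolsep}{3pt}
\begin{tabular}{lcccc}
\hline
Cost & $\gamma$ & $\Gamma$ & $\eta=0.9$ & $\eta=0.8$\\
\hline
$\omega=\nu=0$ & 1 & 1 & 0.28 / 0 & 1.25 / 0\\
$\omega=9$, $\nu=0$ & 10 & 10 & 2.78 / 2.49 & 12.5 / 11.1\\
$\omega=0$, $\nu=9$, $n=100$ & 1.09 & 10 & 2.78 / 0.22 & 12.5 / 0.93\\
\hline
\end{tabular}
\end{table}

The first row is the problem of~\cite{morales}. At 90\% round-trip efficiency, one convex quadratic program always gives a schedule within 0.28\% of the optimum, even when its solution charges and discharges at once. In the second row, $\gamma=\Gamma$ and $R=1+(\Gamma-1)\kappa^2$. No efficient method can then improve the guarantee of the cylinder by more than a factor $1+\rho$, unless P${}={}$NP. In the third row, each unit has a small share of the coupling term, and multi-period hulls reduce the bound more than tenfold.

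\section{Conclusions}\label{sec:conclusions}
For nonnegative, smooth, strongly convex costs, the best approximation factor for scheduling lossy storage is $R(\gamma,\Gamma)$, unless P${}={}$NP. It equals the worst-case gap of the multi-period hulls of the individual units, and for fixed $\Gamma$ its excess over one is of second order in the losses. When linear constraints link the states of charge, the single-period cylinder is optimal. The lower bound in Theorem~\ref{thm:hard}(a) uses a general polytope $\mathcal C$. We do not know the threshold for purely quadratic costs or for polytopes that come from particular networks.

\begin{thebibliography}{99}
\bibitem{arroyo} J. M. Arroyo, L. Baringo, A. Baringo, R. Bola\~nos, N. Alguacil, and N. G. Cobos, ``On the use of a convex model for bulk storage in MIP-based power system operation and planning,'' \emph{IEEE Trans. Power Syst.}, vol.~35, 2020.
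\bibitem{li} Z. Li, Q. Guo, H. Sun, and J. Wang, ``Sufficient conditions for exact relaxation of complementarity constraints for storage-concerned economic dispatch,'' \emph{IEEE Trans. Power Syst.}, vol.~31, 2016.
\bibitem{taha} F. Al Taha and E. Bitar, ``When are lossy energy storage optimization models convex?'' arXiv:2403.14010.
\bibitem{prat} E. Prat, R. M. Lusby, and P. Pinson, ``Sufficient a priori conditions for the linear relaxation of the energy storage scheduling problem,'' arXiv:2508.12999.
\bibitem{liu} S. Liu, Z. Li, and Y. Guo, ``A necessary and sufficient condition for exact relaxation of energy storage power dispatch,'' arXiv:2607.21902.
\bibitem{nazir} N. Nazir and M. Almassalkhi, ``Guaranteeing a physically realizable battery dispatch without charge-discharge complementarity constraints,'' \emph{IEEE Trans. Smart Grid}, 2021.
\bibitem{elsaadany} M. Elsaadany and M. R. Almassalkhi, ``Making aggregations reliable: Realizability guarantees for battery fleets with heterogeneous power and energy limits,'' arXiv:2606.01562.
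\bibitem{pozo} D. Pozo, ``Convex hull formulations for linear modeling of energy storage systems,'' \emph{IEEE Trans. Power Syst.}, vol.~38, 2023.
\bibitem{elgersma} M. B. Elgersma \emph{et al.}, ``Tight MIP formulations for optimal operation and investment of storage including reserves,'' arXiv:2411.17484.
\bibitem{moralespoly} J. M. Morales, ``The polyhedral structure of energy storage operations: Convex hull and valid inequalities,'' arXiv:2506.21470.
\bibitem{bakhshi} M. Bakhshi and J. Ostrowski, ``A polynomial algorithm for the lossless battery charging problem,'' Optimization Online, 2023.
\bibitem{morales} J. M. Morales, ``Second-order cone valid inequalities for set-point tracking with energy storage,'' arXiv:2611.21526.
\bibitem{aubin} J.-P. Aubin and I. Ekeland, ``Estimates of the duality gap in nonconvex optimization,'' \emph{Math. Oper. Res.}, vol.~1, 1976.
\bibitem{dubois} B. Dubois-Taine and A. d'Aspremont, ``Frank-Wolfe meets Shapley-Folkman: A systematic approach for solving nonconvex separable problems with linear constraints,'' arXiv:2406.18282.
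\bibitem{bonnans} J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer, and C. Wan, ``Large-scale nonconvex optimization: Randomization, gap estimation, and numerical resolution,'' \emph{SIAM J. Optim.}, vol.~33, 2023.
\bibitem{frangioni} A. Frangioni and C. Gentile, ``SDP diagonalizations and perspective cuts for a class of nonseparable MIQP,'' \emph{Oper. Res. Lett.}, vol.~35, 2007.
\bibitem{mukhi} K. Mukhi, G. Loho, and A. Abate, ``Exact characterization of aggregate flexibility via generalized polymatroids,'' arXiv:2503.23458.
\bibitem{frank} A. Frank, \emph{Connections in Combinatorial Optimization}. Oxford Univ. Press, 2011.
\bibitem{kozlov} M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, ``The polynomial solvability of convex quadratic programming,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~20, 1980.
\bibitem{arora} S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, ``Proof verification and the hardness of approximation problems,'' \emph{J. ACM}, vol.~45, 1998.
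\bibitem{raz} R. Raz, ``A parallel repetition theorem,'' \emph{SIAM J. Comput.}, vol.~27, 1998.
\bibitem{bellare} M. Bellare, O. Goldreich, and M. Sudan, ``Free bits, PCPs, and nonapproximability---towards tight results,'' \emph{SIAM J. Comput.}, vol.~27, 1998.
\bibitem{guruswami} V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, ``Bypassing UGC from some optimal geometric inapproximability results,'' \emph{ACM Trans. Algorithms}, vol.~12, 2016.
\end{thebibliography}

\end{document}
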